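# Honest Inference for Hit Enrichment Curves, with a Square-Root Threshold for Correlated Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking algorithms for virtual screening are often compared through the difference between their hit enrichment curves. The intervals that account for both estimated thresholds and correlation between algorithms have only asymptotic support. We determine how short an interval can be when it must cover at every sample size and for every distribution. Suppose each algorithm selects $k$ ligands, and $m$ ligands are selected by exactly one of them. If $m/\sqrt k\to\infty$, the guarantee is free to first order: we construct intervals that match the EmProc width, even as the testing fraction and the activity rate vanish. If $m=O(\sqrt k)$ and the algorithms differ by local reordering, no fixed multiple of the standard error suffices. For $m=o(\sqrt k)$, the optimal replacement for the multiplier 1.96 is $\sqrt{\log(k/m^2)}$, and every interval of the usual length has worst-case coverage tending to zero. We also find the optimal width of confidence bands for highly correlated algorithms, with its exact leading constant.

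*Keywords:* Virtual Screening; Early Enrichment; Lift Curve; Finite-Sample Coverage; Phase Transition; Sparse Mixture

## 1 Introduction

A virtual screen ranks a library of ligands so that only the most promising need to be tested. Its hit enrichment curve gives the share of active ligands recovered at each testing fraction. Choosing between two screens therefore means estimating the difference between two curves, usually where the testing fraction is tiny and actives are scarce.

Ash and Hughes-Oliver (2019, 2022) identified two correlations that affect this comparison. One comes from estimating each score threshold from the data, and was treated for a single curve by Jiang and Zhao (2015). The other comes from scoring the same ligands twice. Their EmProc procedure accounts for both, through a central limit theorem for a fixed smooth distribution and a fixed testing fraction. In their simulations coverage was poor when few ligands were tested, and they improved it with a plus adjustment.

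This leaves a basic question. Can one have the precision of EmProc together with a guarantee of coverage?

The answer depends on how the two correlations interact. When $k$ ligands are tested, the sample locates the population threshold only to within about $\sqrt k$ ranks. When two algorithms differ by local reordering and dispute $m$ ligands, the disputed set is renewed about every $m$ ranks. For $m\gg\sqrt k$, all plausible thresholds lead to essentially the same comparison. For $m\ll\sqrt k$, they lead to about $\sqrt k/m$ nearly independent comparisons, and the data cannot tell which is the right one. A testing fraction chosen in advance then carries a multiple testing penalty. We prove that this is the true boundary and find the optimal width on both sides of it.

Related procedures for ROC curves are asymptotic or based on the bootstrap (Wieand et al. 1989; Qin et al. 2005; Huang et al. 2023). Finite-sample statements can be built from envelopes for the class distribution functions, as in Xu and Tan (2026), but separate envelopes for two algorithms discard the benefit of pairing. Romano and Wolf (2000) reconciled guaranteed coverage with efficiency for a bounded mean. To our knowledge, neither the corresponding result for paired curves nor its breakdown at $m\asymp\sqrt k$ was known.

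Section 2 introduces notation and conditions. Section 3 treats a few testing fractions and establishes the threshold. Section 4 treats confidence bands. Section 5 revisits the binormal model, and Section 6 discusses scope and limitations. Proofs are in the Appendices.

## 2 Evaluation of Two Ranking Algorithms

We observe $n$ independent copies of $(X,S_1,S_2)$, where $X$ indicates activity and $S_j$ is the score from algorithm $j$. Let $\pi_+=P(X=1)>0$, $\nu=n\pi_+$ and $n^+=\sum_iX_i$. Ties are broken by an independent uniform number attached to each ligand.

Let $U_j$ be the fraction of the population that algorithm $j$ ranks ahead of a ligand. It is uniform on $(0,1)$. It is unobserved, but its ranks in the sample are observed. For a testing fraction $u$, put
$$A_j(u)=I(U_j\le u),\qquad D(u)=A_1(u)-A_2(u),\qquad m(u)=nE|D(u)|.$$
Thus $m(u)$ is the expected number of disputed ligands. Recall is $\theta_{ju}=P(U_j\le u\mid +)$, and the target is $\delta(u)=\theta_{1u}-\theta_{2u}$.

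The threshold-specific activity rates are $\Lambda_j(u)=P(+\mid U_j=u)$. Write $\Delta=\Lambda_1-\Lambda_2$ and $\bar\Lambda=\max(\Lambda_1,\Lambda_2)$. Since $ED(u)=0$, for every constant $\lambda$ we have
$$h(u):=\nu\delta(u)=nE[(X-\lambda)D(u)]=n\int_0^u\Delta(v)\,dv. \tag{1}$$
Define the mean-zero variable
$$\psi_u=X\{D(u)-\delta(u)\}-\Lambda_1(u)\{A_1(u)-u\}+\Lambda_2(u)\{A_2(u)-u\},$$
and let $s(u)^2=nE\psi_u^2$. Then $SE(u)=s(u)/\nu$ is the population EmProc standard error from Theorem 1 of Ash and Hughes-Oliver (2019).

Fix $\alpha\in(0,1/2)$. A procedure reports a closed interval $\mathcal C(u)$ for each $u$ in a specified set of fractions. It is **honest** if, for every $n$ and every distribution with $\pi_+>0$, it covers all these $\delta(u)$ simultaneously with probability at least $1-\alpha$.

We evaluate width along a sequence $P=P_n$ with continuous score distributions. The fractions may also depend on $n$. A width $\ell=\ell_n$ is **attainable** if some honest procedure satisfies
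$$\sup_uP_n\{\operatorname{length}\mathcal C(u)>\ell\cdot SE(u)\}\to0.$$
The **optimal width** is $\ell$ if, for every $\epsilon\in(0,1)$, the width $(1+\epsilon)\ell$ is attainable and $(1-\epsilon)\ell$ is not. Lower bounds therefore apply even to procedures designed for the given $P_n$.

Coverage will need no conditions. Results on width use the following, stated for a range $\mathcal R=[r,r']$ with $r'=O(r)$ and $r'$ bounded away from one. A single fraction is the case $r'=r$. Put $k=nr$. In rates, $m$, $s$, $\bar\Lambda$ and $SE$ without an argument are evaluated at $r$. Each condition is required for all sequences $u\in\mathcal R$ and $v$ with $v/u\to1$.

**Condition A (continuity).** We have $s\to\infty$, $\bar\Lambda>0$, $\bar\Lambda m=O(s^2)$, and
$$\bar\Lambda(u)\asymp\bar\Lambda,\qquad m(v)\asymp m,\qquad s(v)\sim s(u)\asymp s,$$
$$\Lambda_j(v)-\Lambda_j(u)=o(\bar\Lambda),\qquad \Delta(v)-\Delta(u)=o(s/\sqrt k).$$

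**Condition B (local reordering).** We have $m=o(k)$, $(\log k)^4=O(s^2)$, $\Delta(v)=o(s/\sqrt k)$ and $nE[X|D(v)|]=O(\bar\Lambda m)$. Whenever $H\to\infty$,
$$nE\big[(X+\bar\Lambda^2)\,|D(v)|\,I(n|U_1-U_2|>Hm)\big]=o(s^2).$$

At a fixed fraction, Condition A holds for any fixed distribution satisfying the smoothness conditions of Ash and Hughes-Oliver, provided $m$ and $s$ are positive. It also allows $r$, $\pi_+$ and $m/k$ to vanish. Condition B describes similar algorithms whose disputed ligands move by about $m$ ranks. Section 5 gives an example.

## 3 Compare Competing Algorithms at a Few Testing Fractions

### 3.1 Plausible cut-offs: Adjust for unknown thresholds

Let $A_{ji}[a]$ indicate that ligand $i$ is among the top $a$ for algorithm $j$, and let $D_i[a,b]=A_{1i}[a]-A_{2i}[b]$. These observable quantities equal $A_{ji}(u)$ and $D_i(u)$ at the unknown cut-offs $N_j(u)=\sum_iA_{ji}(u)$.

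For a closed interval $J=[u_-,u_+]\subset(0,1)$ and $\beta\in(0,1)$, define
$$w_1=1+\sqrt{\frac{nu_+}{\beta(1-u_+)}},\qquad \sqrt{\hat m}=\frac2{\sqrt\beta}+\max_{nu_--w_1\le a\le nu_++w_1}\Big(\sum_i|D_i[a,a]|\Big)^{1/2},$$
$$x(v)=\log\frac{10(1+n|J|/v)}{\beta},\qquad w_2=8\sqrt{\hat m\,x(\hat m)}+10x(1).$$
The plausible cut-offs are
$$T(u)=\{(a,b)\in\{0,\ldots,n\}^2:\ |a-nu|\le w_1,\ |a-b|\le w_2\}.$$
Appendix A shows that, for every distribution,
$$P\{(N_1(u),N_2(u))\in T(u)\text{ for all }u\in J\}\ge1-4\beta. \tag{2}$$
The two cut-offs may drift together by order $\sqrt k$, but pairing keeps them close to each other.

### 3.2 ExactProc: Guarantee coverage at the EmProc width

Consider $p$ fractions $r_1,\ldots,r_p$, with $p$ fixed. Let $q_\alpha(\Gamma)$ be the $1-\alpha$ quantile of the largest absolute coordinate of a $N(0,\Gamma)$ vector. This is the sup-t critical value (Montiel Olea and Plagborg-Møller 2019). It equals $z_{\alpha/2}$ when $p=1$.

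Choose $\beta>0$ with $\alpha'=\alpha-(4p+1)\beta>0$. The procedure ExactProc has three steps.

1. Hold out $n_0=\lceil\beta n\rceil$ ligands. For each $l$, put $k_0=\lfloor n_0r_l\rfloor$. Let $\lambda_{jl}$ be the activity rate among the held-out ligands ranked $k_0+1,\ldots,k_0+\lceil\sqrt{k_0}\rceil$ by algorithm $j$, or zero if this is undefined.

2. Using only the remaining ligands, form $T(r_l)$ with $J=\{r_l\}$. For $(a_l,b_l)\in T(r_l)$ and candidate values $d_l\in[-1,1]$, put
$$\xi_{il}=X_i\{D_i[a_l,b_l]-d_l\}-\lambda_{1l}\{A_{1i}[a_l]-r_l\}+\lambda_{2l}\{A_{2i}[b_l]-r_l\}.$$
Let $\hat\Gamma$ be the matrix of cosines between these $p$ columns, with unit diagonal. A zero column counts as orthogonal to the others.

3. Accept $(d_1,\ldots,d_p)$ if some choice of plausible cut-offs gives
$$\Big|\sum_i\xi_{il}\Big|\le q_{\alpha'}(\hat\Gamma)\Big(\sum_i\xi_{il}^2\Big)^{1/2}+c_0\quad\text{for all }l. \tag{3}$$
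Report the smallest closed box containing the accepted vectors.

The constant $c_0$ comes from Lemma 2 and depends only on $(p,\alpha',\beta)$. It plays the part of a plus adjustment. Searching over a confidence set for a nuisance quantity follows Berger and Boos (1994).

**Theorem 1:** ExactProc is honest. Suppose Condition A holds and $m/\sqrt k\to\infty$ at each $r_l$, and let $\Gamma$ be the correlation matrix of $(\psi_{r_1},\ldots,\psi_{r_p})$. Then the optimal width is
$$2q_\alpha(\Gamma).$$
For every $\epsilon>0$, ExactProc attains $(1+\epsilon)2q_\alpha(\Gamma)$ with a $\beta$ that depends only on $(\epsilon,\alpha,p)$.

The proof is in Appendix B. Thus both the EmProc interval and its sup-t band on a fixed grid have honest counterparts of essentially the same width. Rejecting when an interval excludes zero gives a test of equal recall with guaranteed level.

### 3.3 Highly correlated algorithms: The square-root threshold

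The requirement $m/\sqrt k\to\infty$ cannot be weakened.

**Theorem 2:** Suppose Conditions A and B hold at a single fraction $r$.

(i) If $m=O(\sqrt k)$, no bounded width is attainable.

(ii) If $m=o(\sqrt k)$, the optimal width is
$$2\sqrt{\log(k/m^2)}.$$
One procedure, which uses no knowledge of $P_n$, attains $1+\epsilon$ times this width for every $\epsilon>0$ and every such sequence.

(iii) If $m=o(\sqrt k)$, consider any interval whose length under $P_n$ is $o_P\{\sqrt{\log(k/m^2)}\,SE\}$. Its coverage tends to zero along some sequence $Q_n$ with $\sup|dQ_n/dP_n-1|\to0$.

The proof is in Appendices C and D. Under Conditions A and B, the EmProc width is therefore optimal if and only if $m/\sqrt k\to\infty$.

Part (iii) applies to any Wald interval whose estimated standard error is $O_P(SE)$. This includes EmProc with a consistent variance estimate. It also includes the McNemar and correlated binomial intervals, with or without plus adjustment, because the number of disputed actives is $O_P(s^2)$ (Appendix C).

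The user need not know which regime applies. Intersect ExactProc at error level $\alpha-\epsilon$ with the interval of part (ii) at error level $\epsilon$. The result is honest, and it approaches both optimal widths as $\epsilon,\beta\downarrow0$.

Assuming smoothness does not remove the lower bounds when the scores under $P_n$ have a joint density. Any law with a density is a total variation limit of laws with smooth positive class densities, and $\delta$ converges uniformly along such limits. A procedure with closed intervals that is honest over smooth laws is therefore honest at all the alternatives in our proofs.

## 4 Confidence Bands

### 4.1 Methods

By (1), $Y(u)=\sum_i(X_i-\lambda)D_i(u)$ has mean $h(u)$. Its reflection $2h-Y$ has the same mean and covariance, and Lemma 3 shows that the two maxima are close. Solving this comparison for $h$ gives a band, which we call Mirror.

Let $g$ be any guess at $h$ chosen independently of the data, such as $g=0$. Coverage does not depend on its quality. Shortening a confidence set at a favored parameter value goes back to Pratt (1961). Arlot et al. (2010) also combine symmetry and concentration for simultaneous inference.

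First fix an interval $J$, a value $\lambda\in[0,1]$ and $\beta\in(0,1)$. Let $\mathcal G$ consist of $\lceil n|J|\rceil+1$ equally spaced points spanning $J$. For $t\in\mathcal G$, let $Y^+(t)$ and $Y^-(t)$ be the maximum and minimum over $T(t)$ of
$$Y[a,b]=\sum_i(X_i-\lambda)D_i[a,b].$$
Put
$$\hat\sigma=\frac1{\sqrt\beta}+\max_{t\in\mathcal G}\max_{(a,b)\in T(t)}\Big\{\sum_i(X_i-\lambda)^2D_i[a,b]^2\Big\}^{1/2},$$
$$c_1=\frac{5\hat\sigma}{\sqrt\beta}+(4+2\sqrt{\hat\sigma})\log|\mathcal G|+2.$$
For $u\in J$ with nearest grid point $t$, the lower and upper limits for $h(u)$ are
$$\tfrac12\Big\{Y^-(t)+g(t)+\min_{\mathcal G}(Y^--g)-c_1\Big\},\qquad \tfrac12\Big\{Y^+(t)+g(t)+\max_{\mathcal G}(Y^+-g)+c_1\Big\}. \tag{4}$$
To obtain an interval for $\delta(u)$, divide by every $\nu'>0$ with $|\sqrt{\nu'}-\sqrt{n^+}|\le\beta^{-1/2}$ and take the closure of the union.

Mirror intersects these bands over levels $j=1,2,\ldots$. At level $j$, the interval $J$ runs through $2^j$ equal pieces of $\mathcal R$, the value $\lambda$ runs through $\{0,2^{-j},\ldots,1-2^{-j}\}$, and $\beta=\alpha8^{-j-1}$. One may stop at any level that tends to infinity with $n$.

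### 4.2 Results

Define
$$L=\max\Big(1,\frac{\sqrt k}{m}\Big),\qquad M=\frac{n|\mathcal R|+\sqrt k}{m}.$$
Informally, $L$ counts the comparisons that could be confused with a given one, and $M$ counts those along the whole range.

**Theorem 3:** Mirror is honest for every $g$. Suppose Conditions A and B hold on $\mathcal R$ and $M\to\infty$. Then the optimal width is
$$\sqrt{2\log M}+\sqrt{2\log L}. \tag{5}$$
Mirror attains $1+\epsilon$ times (5), for every $\epsilon>0$, whenever the oscillation of $h-g$ on $\mathcal R$ is $o(s\sqrt{\log M})$.

The choice $g=h$ proves attainability for any given sequence. The choice $g=0$ works for all nearly tied curves. At a single fraction $g$ cancels from (4), and Theorem 3 reduces to Theorem 2(ii).

The second term of (5) is due to the unknown thresholds. It vanishes for $m\ge\sqrt k$. When $n|\mathcal R|\asymp k$, the Gaussian sup-t band over $\mathcal R$ has width at least $(2-o(1))\sqrt{2\log M}$ (Appendix D), while $L=O(\sqrt M)$. So for $m=o(\sqrt k)$, the normal-theory interval is too short to be honest, yet the normal-theory band is wider than honesty requires.

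## 5 Revisit the Binormal Model

Ash and Hughes-Oliver studied type I error with scores that are bivariate normal given $X$, with unit variances, a common mean proportional to $X$, and correlation $\rho$. Fix $\pi_+\in(0,1)$, the class means and the testing fractions. Let $1-\rho=n^{-\gamma}$ with $0<\gamma<2$.

Here $\delta=0$, and $\Lambda_1=\Lambda_2=\Lambda$ is a fixed continuous function. The difference $V=S_1-S_2$ is $N(0,2n^{-\gamma})$ and is independent of $(X,S_1+S_2)$. A ligand is disputed when its average score is within $|V|/2$ of the common threshold $t_u$. With $f_S$ the score density,
$$m(u)\sim nf_S(t_u)E|V|,\qquad nE[X|D(u)|]\sim\Lambda(u)m(u),\qquad s(u)^2\sim\Lambda(u)\{1-\Lambda(u)\}m(u).$$
Since $|U_1-U_2|\le|V|$, the last expression in Condition B is at most $2nE[|V|I(n|V|>Hm)]=o(m)$. Both conditions hold, with $m\asymp n^{1-\gamma/2}$ and $k\asymp n$. Table 1 follows.

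**Table 1.** Optimal honest widths, in units of the EmProc standard error.

| Correlation | One fraction | Band over a fixed range |
|---|---|---|
| $0<\gamma<1$ | $2z_{\alpha/2}$ | $\sqrt{\gamma\log n}$ |
| $\gamma=1$ | no bounded width | $\sqrt{\log n}$ |
| $1<\gamma<2$ | $2\sqrt{(\gamma-1)\log n}$ | $(\sqrt\gamma+\sqrt{\gamma-1})\sqrt{\log n}$ |

## 6 Discussion

The results suggest a simple diagnostic: count the ligands that appear on only one of the two top-$k$ lists, and compare that count with $\sqrt k$. For distinct docking programs one expects it to be much larger, and then EmProc reports the right amount of uncertainty. Two nearly identical versions of one model can fall on the other side. There, even a perfect variance estimate does not justify a normal critical value.

Several limitations remain. Coverage holds in finite samples, but optimality is asymptotic. We have not optimized the additive constants or run simulations, and the procedures will be conservative on small benchmarks. The constant $c_0$ is given explicitly only for $p=1$. The optimal band relies on a good guess $g$, although the pointwise results do not. Finally, our least favorable alternatives need not have monotone activity rates, so shorter intervals may be possible if monotonicity is assumed.

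## Supplementary Material

### Appendix A: Preliminary Results

The standard inequalities used below can be found in van der Vaart and Wellner (1996) and Boucheron et al. (2013).

**Consequences of the conditions.** The conditions hold for all sequences, so they hold uniformly on shrinking relative neighborhoods. By a diagonal argument, the continuity statements also hold to any prescribed tolerance on small fixed relative neighborhoods. In particular, one $\Lambda_j$ exceeds $\bar\Lambda/2$ on an interval of length of order $r$, so $\bar\Lambda k=O(\nu)$. Since $s\le2\sqrt\nu+2\bar\Lambda\sqrt k$, we get $s^2=O(\nu)$ and $\nu\to\infty$.

Under Condition B, $h(u)=O(\bar\Lambda m)$, and hence $\nu\delta(u)^2=O(\bar\Lambda m^2/k)=o(s^2)$. The identity
$$\psi_u=\{X-\Lambda_2(u)\}D(u)-X\delta(u)-\Delta(u)\{A_1(u)-u\}$$
then gives
$$\big(nE[\psi_u-(X-\lambda)D(u)]^2\big)^{1/2}\le|\Lambda_2(u)-\lambda|\sqrt{m(u)}+o(s). \tag{6}$$
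Taking $\lambda=0$ shows that $s^2\asymp\bar\Lambda m$.

We also use an elementary bound. For independent $\xi_i$ with $|\xi_i|\le b$, put $V=\sum\xi_i^2$ and $\sigma^2=EV$. Then
$$E(\sqrt V-\sigma)^2\le b^2, \tag{7}$$
because $\sigma|\sqrt V-\sigma|\le|V-\sigma^2|$ and $Var(V)\le b^2\sigma^2$.

**Lemma 1:** Let $f=f(X)$ satisfy $|f|\le1$ and $E[f^2\mid U_j]\le\phi$ on an interval $J$, for $j=1,2$. Let $x>0$.

(a) Suppose $n|J|\le\omega$. With probability at least $1-4e^{-x}$, the centered sum of $f(X_i)I(U_{ji}\in J,\,U_{ji}\le u)$ is at most $3\sqrt{\phi\omega x}+4x$ in absolute value for all $u$.

(b) Suppose $J$ is a union of $K$ intervals of length at most $\omega/n$, and $nE[f^2D(u)^2]\le\sigma^2$ on $J$. With probability at least $1-10Ke^{-x}$, the centered sum of $f(X_i)D_i(u)$ is at most $\sigma\sqrt{2x}+6\sqrt{\phi\omega x}+10x$ in absolute value on $J$.

*Proof.* For (a), symmetrize and apply Lévy's inequality with the observations ordered by $U_j$. For $0<\vartheta\le1/2$, the moment generating function of the supremum is at most
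$$4\exp\big\{nE[\cosh(2\vartheta fI(U_j\in J))-1]\big\}\le4\exp(2.2\,\phi\omega\vartheta^2).$$
Apply Markov's inequality with $\vartheta=\min\{1/2,\sqrt{x/(2.2\phi\omega)}\}$. For (b), use Bernstein's inequality at the left end of each piece, and (a) for both algorithms within it. ∎

**Proof of (2).** The process $\{N_1(u)-nu\}/(1-u)$ is a martingale. Doob's inequality gives $|N_1(u)-nu|\le w_1$ on $J$, except with probability $\beta$.

Let $u^*$ maximize $m(u)$ on $J$, and put $m^*=\max\{1,m(u^*)\}$. Except with probability $2\beta$, Chebyshev's inequality gives
$$|N_1(u^*)-N_2(u^*)|\le\sqrt{m^*/\beta},\qquad \sum_i|D_i(u^*)|\ge m(u^*)-\sqrt{m^*/\beta}.$$
For $a=N_1(u^*)$, it follows that $m(u^*)\le\sum_i|D_i[a,a]|+2\sqrt{m^*/\beta}$. Hence $m^*\le\hat m$.

Finally apply Lemma 1(b) with $f=1$, $\sigma^2=\omega=m^*$ and $x=x(m^*)$. The function $v\mapsto vx(v)$ is increasing and $x(m^*)\le x(1)$. Thus $|N_1-N_2|\le w_2$ on $J$, except with a further probability $\beta$. ∎

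**Lemma 2:** There is a finite $c_0=c_0(p,\alpha',\beta)$ such that (3) has probability at least $1-\alpha'-\beta$, for every $n$ and all independent, identically distributed, mean-zero vectors $\xi_i\in[-4,4]^p$. For $p=1$, one may take $c_0=4(z_{\alpha'/2}+1)(2/\beta)^{3/2}$.

*Proof.* Otherwise there is a sequence of counterexamples with $c_0\to\infty$. Pass to a subsequence on which each $\sigma_l^2=nE\xi_{1l}^2$ is bounded or diverges, and the correlation matrix of the divergent coordinates converges.

The bounded coordinates satisfy (3) with probability tending to one, by Chebyshev's inequality. For the others, the Lindeberg theorem and the law of large numbers give a normal limit for the self-normalized sums, and their block of $\hat\Gamma$ is consistent. The function $q_{\alpha'}$ is continuous and cannot increase when coordinates are deleted. The limiting failure probability is therefore at most $\alpha'$, a contradiction.

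For $p=1$ and $\sigma_1\ge8/\beta$, use the Berry–Esseen inequality with constant $1/2$, and (7), each at a cost of $\beta/2$. For $\sigma_1<8/\beta$, use Chebyshev's inequality. ∎

**Lemma 3:** Let $\zeta_i\in[-2,2]^N$ be independent, identically distributed and centered, with $nE\zeta_{it}^2\le\sigma^2$ for all $t$. Put $Z=\sum_i\zeta_i$. For any fixed vector $v$, with probability at least $1-\beta$,
$$\max_t(v_t-Z_t)\le\max_t(v_t+Z_t)+5\sigma/\sqrt\beta+(4+2\sqrt\sigma)\log N.$$

*Proof.* We use Lindeberg replacement with a smoothed maximum, as in Chatterjee (2005). The stability of the weights is also used by Chernozhukov et al. (2013). Put $\vartheta=1/(4+2\sqrt\sigma)$ and $F(z)=\vartheta^{-1}\log\sum_te^{\vartheta(v_t+z_t)}$. This exceeds $\max_t(v_t+z_t)$ by an amount between $0$ and $\vartheta^{-1}\log N$.

For fixed $z$, let $p_t\propto e^{\vartheta(v_t+z_t)}$ be probability weights, and put $K(\tau)=\log\sum_tp_te^{\tau\zeta_{it}}$. Then $F(z\pm\zeta_i)-F(z)=K(\pm\vartheta)/\vartheta$. For $|\tau|\le\vartheta\le1/4$, tilting multiplies each weight by at most $e$. Hence
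$$K'(\tau)^2\le e\sum_tp_t\zeta_{it}^2,\qquad |K'''(\tau)|\le4e\sum_tp_t\zeta_{it}^2.$$

Since $EK'(0)=0$, Taylor's theorem gives $|EF(z+\zeta_i)-EF(z-\zeta_i)|\le4\vartheta^2\sigma^2/n$. Changing the signs one at a time yields $|EF(Z)-EF(-Z)|\le4\vartheta^2\sigma^2\le\sigma$. The bound on $K'$ and the Efron–Stein inequality give $Var\,F(\pm Z)\le e\sigma^2$. Apply Chebyshev's inequality to $F(-Z)-F(Z)$. ∎

### Appendix B: Proof of Theorem 1

**Coverage.** Condition on the held-out ligands. At the true cut-offs and $d_l=\delta(r_l)$, the vectors $\xi_i$ satisfy the hypotheses of Lemma 2. With (2), the failure probability is at most $4p\beta+\alpha'+\beta=\alpha$.

**A remainder bound.** Fix $r=r_l$, and write $\Lambda_j$, $\Delta$ and $\delta$ for their values at $r$. Put
$$R=(X-\Lambda_1)\{A_1(u_1)-A_1(r)\}-(X-\Lambda_2)\{A_2(u_2)-A_2(r)\}.$$
Consider pairs $(u_1,u_2)$ with
$$n|u_j-r|=O(\sqrt k),\qquad n|u_1-u_2|=O(\sqrt m). \tag{8}$$
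Uniformly over such pairs,
$$nER=n\int_r^{u_1}\{\Delta(v)-\Delta\}\,dv-n\int_{u_1}^{u_2}\{\Lambda_2(v)-\Lambda_2\}\,dv=o(s).$$
These functions $R$ have an envelope $\bar R$ with $nE\bar R^2=O(\bar\Lambda\sqrt k)$. This is $o(s^2)$ because $m/\sqrt k\to\infty$. Lemma 1(a) and Markov's inequality now give, uniformly over (8),
$$\sum_iR_i=o_P(s),\qquad \sum_iR_i^2=o_P(s^2). \tag{9}$$

Let $|a-k|=O(\sqrt k)$ and $|a-b|=O(\sqrt m)$. Take $u_1$ and $u_2$ to be the order statistics $U_{1(a)}$ and $U_{2(b)}$. Then $n|u_j-r|=O_P(\sqrt k)$ uniformly. Lemma 1(a) with $f=1$ gives
$$n(u_1-u_2)=(a-b)-\{N_1(r)-N_2(r)\}+O_P(k^{1/4})=O_P(\sqrt m).$$
So (9) holds uniformly over these cut-offs. The argument applies to either part of the sample, since their sizes are proportional to $n$.

**The held-out estimates.** Drop the index $l$, and write $e_j=\lambda_j-\Lambda_j$. Given the $U_{2i}$, the labels are independent Bernoulli variables with means $\Lambda_2(U_{2i})$. Therefore
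$$e_2=o_P(\bar\Lambda)+O_P(\bar\Lambda^{1/2}k^{-1/4})=o_P(s/\sqrt m).$$
In the held-out sample, $\sum R_i$ changes by $\lceil\sqrt{k_0}\rceil(e_1-e_2)$ between $a=b=k_0$ and $a=b=k_0+\lceil\sqrt{k_0}\rceil$. By (9), $e_1-e_2=o_P(s/\sqrt k)$.

**Upper bound.** Let $n,k,m,s,n^+$ refer for now to the remaining sample. For $a,b=k+O(\sqrt k)$ we have $\sum_i|D_i[a,b]|=O_P(m+\sqrt k)=O_P(m)$. Hence $w_2=O_P(\sqrt m)$, and (9) holds uniformly on $T(r)$. Moreover,
$$\xi_i=\psi_{r,i}-(d-\delta)X_i+R_i-e_2D_i[a,b]-(e_1-e_2)\{A_{1i}[a]-r\}.$$
The last two terms sum to $-e_2(a-b)-(e_1-e_2)(a-k)=o_P(s)$. Their Euclidean norms are $|e_2|O_P(\sqrt m)$ and $|e_1-e_2|O(\sqrt k)$, both $o_P(s)$.

The critical value in (3) is bounded, so every accepted $d$ satisfies
$$|d-\delta|\,n^+\le O_P(s)+O(|d-\delta|\sqrt{n^+}).$$
Since $n^+/\nu\to1$ in probability and $\nu\to\infty$, it follows that $|d-\delta|\sqrt{n^+}=o_P(s)$. Each accepted column is thus within $o_P(s)$ of $(\psi_{r,i})_i$ in norm, and $\hat\Gamma-\Gamma\to0$ in probability, uniformly over accepted choices. Then (3) gives
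$$\Big|\sum_i\psi_{r,i}-(d-\delta)n^+\Big|\le\{q_{\alpha'}(\Gamma)+o_P(1)\}s.$$
In terms of the full-sample standard error, the length is at most $\{2q_{\alpha'}(\Gamma)+o_P(1)\}SE/\sqrt{1-\beta}$. As $\beta\downarrow0$, $q_{\alpha'}/q_\alpha\to1$ uniformly on the compact set of correlation matrices.

**Lower bound.** Pass to a subsequence on which $\Gamma$ converges. For fixed $\vartheta\in\mathbb R^p$, let $dQ=(1+\chi)dP$ with $\chi=\sum_l\vartheta_l\psi_{r_l}/s(r_l)$. Then $\|\chi\|_\infty\to0$ and $nE\chi^2=O(1)$. The family is locally asymptotically normal with information $\Gamma$.

At $r=r_l$, define $u_j$ by $Q(U_j\le u_j)=r$. Cauchy–Schwarz gives $n|E\chi A_j(r)|=O(\sqrt k)$ and $n|E\chi D(u_1)|=O(\sqrt m)$, so (8) holds. It also gives $nE\chi R=o(s)$. Consequently
$$\nu_Q\{\delta_Q(r)-\delta(r)\}=nE_Q[\psi_r+R]=nE[\chi\psi_r]+o(s),$$
and $\nu_Q\sim\nu$. The standardized target therefore moves by $\Gamma\vartheta+o(1)$.

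Suppose a constant width $\ell$ is attainable. By contiguity, the length bound also holds with probability tending to one under each $Q$. The interval midpoints then have limiting risk at most $\alpha$ for the loss $I(\|\cdot\|_\infty>\ell/2)$. The local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) bounds the worst such risk below by $P\{\|N(0,\Gamma)\|_\infty>\ell/2\}$. Hence $\ell\ge2q_\alpha(\Gamma)$. ∎

### Appendix C: Coverage and Upper Bounds in Theorems 2 and 3

**Coverage.** Fix $(J,\lambda,\beta)$, and let $\sigma^2=\max_{t\in\mathcal G}nE[(X-\lambda)^2D(t)^2]$. By (2) and (7), the following hold except with probability $6\beta$:
$$Y^-\le Y\le Y^+\text{ on }\mathcal G,\qquad \sigma\le\hat\sigma,\qquad |\sqrt\nu-\sqrt{n^+}|\le\beta^{-1/2}.$$
Apply Lemma 3 with $Z=Y-h$ and $v=h-g$. Except with a further probability $\beta$,
$$2h(t)-Y(t)-g(t)\le\max_{\mathcal G}(Y-g)+c_1-2\quad\text{for all }t\in\mathcal G.$$
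Since $|h(u)-h(t)|\le n|u-t|\le1$, the upper limit in (4) is valid. The lower limit is symmetric. Each component band thus fails with probability at most $8\beta$, and $\sum_j4^j\cdot8\cdot\alpha8^{-j-1}=\alpha$.

**Width.** From now on write $y=\sqrt{2\log M}$ and $y'=\sqrt{2\log L}$. Eventually $y'\le y$, and $y^2=O(\log k)=O(\sqrt s)$.

Fix $\eta\in(0,1)$ and a sequence $u\in\mathcal R$. At a fixed level $j$, choose $J\ni u$ and the largest available $\lambda\le\Lambda_2(u)$. Then
$$\Lambda_2(u)-\lambda\le\min\{\Lambda_2(u),2^{-j}\}\le2^{-j/2}\sqrt{\Lambda_2(u)}.$$
Let $J^+$ be $J$ enlarged by $y\sqrt k/n=o(r)$ on each side. By Condition A and (6), we can fix $j$ so large that eventually, for all $v\in J^+$,
$$|\Lambda_2(v)-\lambda|\sqrt m\le\eta s,\qquad nE[(X-\lambda)^2D(v)^2]\le(1+\eta)^2s(u)^2. \tag{10}$$
Below, statements hold with probability tending to one, and $C$ does not depend on $\eta$ or $j$.

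*Step 1: The plausible cut-offs.* Divide $J^+$ into pieces of length at most $m/n$. Apply Bernstein's inequality to the disputed counts at the endpoints and to the counts within the pieces. Since $\log k=o(s^2)$, throughout $J^+$,
$$\sum_i|D_i(v)|\le Cm,\qquad \sum_iX_i|D_i(v)|\le Cs^2.$$
Lemma 1(b), with $f=1$, $\omega=m$, $K=O(yM)$ and $x=y^2$, gives $|N_1-N_2|\le Cy\sqrt m$ there.

For $|a-nt|\le w_1$ with $t\in J$, put $v=U_{1(a)}$. Uniformly, $n|v-t|=O_P(\sqrt k)$, so $n|v-t|\le y\sqrt k$ and $v\in J^+$. Also $\sum_i|D_i[a,a]|\le2\sum_i|D_i(v)|$. Thus $\hat m\le Cm$ and $w_2\le Cy\sqrt m$.

*Step 2: Replacing cut-offs by a common fraction.* For $(a,b)\in T(t)$, the vectors $(D_i[a,b])_i$ and $(D_i(v))_i$ differ on one block of consecutive ranks of algorithm 2. It has at most $Cy\sqrt m$ members, all with $U_{2i}\in J^+$.

Condition on the $U_{2i}$, and apply Bernstein's inequality to all $O(k^2)$ possible blocks. On each of them,
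$$\Big|\sum\{X_i-\Lambda_2(U_{2i})\}\Big|\le C\big(\sqrt{sy\log k}+\log k\big)=o(sy).$$
Each block therefore contains $O(sy)=o(s^2)$ actives. It follows that $\sum_iX_i|D_i[a,b]|\le Cs^2$, $\hat\sigma\le Cs$ and $c_1=O(s)$. By (10),
$$|Y[a,b]-Y(v)|\le C\eta sy.$$
By (1) and Condition B, $|h(v)-h(t)|=o(sy)$.

*Step 3: Two maxima.* Apply Lemma 1(b) with $f=X-\lambda$, $\phi=C\bar\Lambda$, $\omega=m/y$ and $x=\log K+y$. The interval $J^+$ needs $K=O(y^2M)$ pieces. The window $n|v-t|\le y\sqrt k$, around the grid point $t$ nearest to $u$, needs $K=O(y^2L)$. Hence
$$\sup_{J^+}|Y-h|\le(1+\eta)s(u)y+o(sy),\qquad \sup_{\text{window}}|Y-h|\le(1+\eta)s(u)y'+o(sy).$$

Substitute these bounds in (4), and use the assumption on $h-g$. The interval for $h(u)$ lies within
$$h(u)\pm\big\{\tfrac12s(u)(y+y')+C\eta sy\big\}.$$
These endpoints are $O(s^2)$, and $\nu'/\nu=1+O_P(\nu^{-1/2})$. Uncertainty in $\nu$ therefore adds only $O_P(s^2\nu^{-3/2})=O_P(SE)$ to the length. Since $\eta$ is arbitrary, the upper bound follows. ∎

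### Appendix D: Lower Bounds in Theorems 2 and 3

Undetectable bumps are a familiar obstacle to honest inference (Low 1997; Genovese and Wasserman 2008). The sparse mixture calculation below is that underlying the detection boundary of Ingster (1997) and Donoho and Jin (2004). We combine such bumps with a small shift of both thresholds, which carries a bump to the fraction of interest.

**The alternatives.** Let $\lambda=\Lambda_2(r)$ and $\omega=Hm$, where $H$ is a large constant or tends to infinity. Take centers $u_c=r+c\omega/n$ for $0\le c<M'$, where $M'\omega=o(k)$. Define disjoint cells and functions
$$B_c=\{n|U_j-u_c|<\omega/2\text{ for }j=1,2\},\qquad f_c=\{(X-\lambda)D(u_c)-e_c\}I(B_c),$$
with the constant $e_c$ chosen so that $Ef_c=0$.

We have $nP(B_c)\ge\omega-O(m)\ge\omega/2$. By Cauchy–Schwarz, $nE|(X-\lambda)D(u_c)|=O(s\sqrt m)$. Thus $nE|f_c|=O(s\sqrt m)$ and $ne_c^2P(B_c)=O(s^2/H)$. A ligand disputed at $u_c$ and lying outside $B_c$ has $n|U_1-U_2|\ge\omega/2$. When $H\to\infty$, Condition B and (6) therefore give, uniformly in $c$,
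$$nE(f_c-\psi_{u_c})^2=o(s^2),\qquad nEf_c^2\sim s^2. \tag{11}$$
For a sufficiently large constant $H$, they give $s^2/2\le nEf_c^2\le2s^2$ eventually.

Let $B_-$ be the event that both $U_j$ lie below all the cells, and $B_+$ the event that both lie above them. Then $P(B_-)\sim r$, and $P(B_+)$ is bounded away from zero. For a set $\mathcal S$ of cells, define
$$\frac{dQ_{\mathcal S,t}}{dP}=1+\frac\mu s\sum_{c\in\mathcal S}f_c+t\Big\{\frac{I(B_+)}{P(B_+)}-\frac{I(B_-)}{P(B_-)}\Big\},$$
where $1\le|\mu|=o(s)$ and $0\le nt=O(\sqrt k)$. These densities tend to one uniformly. The one-observation chi-squared divergence between $Q_{\mathcal S,t}$ and $Q_{\mathcal S,t'}$ is $O\{(t-t')^2/r\}$. Hence the sample distributions satisfy
$$TV(Q^n_{\mathcal S,t},Q^n_{\mathcal S,t'})\le Cn|t-t'|/\sqrt k, \tag{12}$$
with $C$ independent of $\mu$ and $\mathcal S$.

**Lemma 4:** For $Q=Q_{\mathcal S,t}$, uniformly in $\mathcal S$, $c$ and $t$,
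$$\nu\{\delta_Q(u_c-t)-\delta(u_c-t)\}=\frac\mu s\,nEf_c^2\,I(c\in\mathcal S)+o(|\mu|s).$$

*Proof.* Each $A_j(u_c)$ is constant on $B_-$, on $B_+$ and on every other cell. Thus $Q(U_j\le u_c)=u_c-t+O(|\mu|\sqrt m/n)$. The two $Q$-thresholds for the fraction $u_c-t$ are therefore within $O(|\mu|\sqrt m/n)=o(r)$ of $u_c$. In that region,
$$E[(X-\lambda)\,dQ/dP\mid U_j]=o(\bar\Lambda)+o(s/\sqrt k)=o(s/\sqrt m).$$
Apply (1) under $Q$, and replace both thresholds by $u_c$. The replacement costs $o(|\mu|s)$, so
$$h_Q(u_c-t)=h(u_c)+\frac\mu s\,nEf_c^2\,I(c\in\mathcal S)+o(|\mu|s).$$
Condition B gives $h(u_c)-h(u_c-t)=o(s)$.

It remains to account for the change in $\nu$. By Cauchy–Schwarz, $n|E(Xf_c)|=O(s\sqrt{\bar\Lambda\omega})=O(s^2\sqrt H)$. Hence
$$\frac{\nu_Q}{\nu}-1=O(k^{-1/2})+O\Big(\frac{|\mu|s\sqrt H\,M'}{\bar\Lambda k}\Big)=o(|\mu|/s).$$
Since $h_Q(u_c-t)=O(s^2)$, this also contributes $o(|\mu|s)$. ∎

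**Proof of Theorem 2(i).** By part (ii), proved below, and passage to a subsequence, we may assume $m\asymp\sqrt k$. Take $H$ constant, $M'=2$, $\mathcal S=\{0\}$ and a fixed $\mu\ge1$. For $0\le t\le\omega/n$, the laws $Q^n_{\mathcal S,t}$ have bounded chi-squared divergence from $P^n$, so they are contiguous to it.

By (12), we can cross this range of $t$ in $n_*$ steps, each of total variation at most $(1-2\alpha)/2$. The number $n_*$ depends on neither $n$ nor $\mu$. Suppose a constant width $\ell$ is attainable. At each step, with positive probability, the interval has length at most $\ell\,SE$ and contains both adjacent targets. The total change in the target is therefore at most $n_*\ell\,SE$.

Lemma 4, with $(c,t)=(0,0)$ and $(1,\omega/n)$, shows that the change is at least $(\mu/2-o(1))SE$. Taking $\mu>2n_*\ell$ gives a contradiction. ∎

**Proof of the lower bound in (5).** Pass to a subsequence on which $y'/y\to\kappa\in[0,1]$. Take $H=y$, so that $\omega=o(k)$ because $M=O(k/m)$. Put $L'=\lceil\sqrt k/(y\omega)\rceil$. Then $\log L'=(\kappa^2/2+o(1))y^2$.

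Let $\tau$ be uniform on $\{0,\ldots,L'-1\}$, and use the shift $t=\tau\omega/n$. Since $nt\le\sqrt k/y$, (12) shows that this shift changes the law of the sample by $o(1)$.

Take $\mu=\pm by$ for a constant $b>0$, and let $\mathcal L_c=\prod_i\{1+(\mu/s)f_{c,i}\}$. Under $P$, condition on the cell, if any, to which each ligand belongs. With probability tending to one, all cell counts are $(1+o(1))nP(B_c)$, and we work on that event. The $\mathcal L_c$ are conditionally independent with mean one. Since $\mu/s\to0$, a Taylor expansion and (11) give, for every fixed real $a$ and uniformly in $c$,
$$E\mathcal L_c^a=\exp\{(a^2-a)b^2y^2/2+o(y^2)\}. \tag{13}$$

*Case $\kappa=1$.* Take $M'=L'$, $\mathcal S=\{\tau\}$ and $b<1$. Up to the negligible shift, the mixture over $\tau$ has likelihood ratio $\mathcal L=\sum_c\mathcal L_c/L'$.

Choose $a\in(1,2]$ with $ab^2<1$. For independent centered variables, $E|\sum\xi_c|^a\le2\sum E|\xi_c|^a$ (von Bahr and Esseen 1965). Thus
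$$E|\mathcal L-1|^a\le\exp\{(a-1)(ab^2-1)y^2/2+o(y^2)\}\to0.$$
The mixture therefore approaches $P^n$ in total variation. By Lemma 4, each of its components has
$$\delta_Q(r)=\delta(r)+(\pm b+o(1))\,y\,SE.$$
Under $P$, an honest interval must reach both the positive and the negative alternatives with probability at least $1-2\alpha-o(1)$. Letting $b\uparrow1$ proves the bound in this case, which includes Theorem 2(ii).

For Theorem 2(iii), use $n_*$ distinct values of $b$ in $(0,1)$. An interval of length $o_P(y\,SE)$ meets at most one of the resulting clusters of targets, with probability tending to one. Some mixture, and hence some component, has coverage at most $1/n_*+o(1)$. Let $n_*\to\infty$ slowly.

*Case $\kappa<1$.* Now $n|\mathcal R|/m\sim M$. Put $M_1=\lceil n|\mathcal R|/(y\omega)\rceil$ and $M'=M_1+L'-1$. Then $M'\sim M_1$, $M'\omega=o(k)$ and $\log M'=(1/2+o(1))y^2$. The fractions $u_i$, $0\le i<M_1$, lie in $\mathcal R$ and have $SE(u_i)\sim SE$.

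For $\epsilon\in(0,1)$, set
$$a=\frac2{1+\kappa},\qquad b=\frac{1-\epsilon}{a},\qquad b'=(1-\epsilon)\kappa,$$
$$x_0=-\frac12+\frac{(b-b')^2}2,\qquad x_1=-\frac1{2a}-\frac{(a-1)b^2}2.$$
Direct calculation gives $x_1-x_0=(1-\kappa)(2\epsilon-\epsilon^2)/4>0$. Choose $x\in(x_0,x_1)$. Put each cell in $\mathcal S$ with probability $p_0=e^{xy^2}$, independently of the other cells and of $\tau$.

*Step 1: The mixture is undetectable.* Without the shift, its likelihood ratio is $\mathcal L=\prod_c(1-p_0+p_0\mathcal L_c)$. Use (13) and the inequality $(1+z)^a\le1+az+2|z|^a$ for $z\ge-1$. Because $x<x_1$,
$$E\mathcal L^a\le\exp\{4M'p_0^a\max_cE\mathcal L_c^a\}\to1.$$
Since $E\mathcal L=1$, strict convexity gives $\mathcal L\to1$ in probability, and hence in $L^1$.

*Step 2: Plausible bumps occur near most fractions.* Fix $0<\eta<x-x_0$, and put $z_*=\exp\{(bb'-b^2/2-\eta)y^2\}$. By (13) and the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), $y^{-2}\log\mathcal L_c$ obeys a large deviation principle. Its speed is $y^2$ and its rate function is $z\mapsto(z+b^2/2)^2/(2b^2)$. This holds along every sequence of cells.

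Consequently $P(\mathcal L_c\ge z_*)\ge p_1$ for all $c$ eventually. If $\kappa>0$, we may take $p_1=e^{-b'^2y^2/2}$. If $\kappa=0$, we may take $p_1\to1$. In both cases,
$$\frac{1-p_1}{p_1L'}\to0,\qquad p_0p_1M'z_*\to\infty. \tag{14}$$
Thin the cells with $\mathcal L_c\ge z_*$, using independent randomization, to obtain a set $\mathcal H$ that contains each cell independently with probability exactly $p_1$.

Let $G\subset\{0,\ldots,M_1-1\}$ be any set determined by the data, and put $F_\tau=|\mathcal H\cap(G+\tau)|/(p_1M')$. Averaging over $\tau$ gives
$$E_\tau F_\tau=\frac1{M'}\sum_{i\in G}\frac{|\mathcal H\cap\{i,\ldots,i+L'-1\}|}{p_1L'}.$$
By (14), the ratios in this sum tend to one in $L^1$, uniformly over $0\le i<M_1$. Hence $EF_\tau\ge E|G|/M'-o(1)$. Also $F_\tau\le|\mathcal H|/(p_1M')$, which tends to one in $L^1$. For every $\eta'>0$ it follows that
$$P(F_\tau>\eta')\ge E|G|/M'-\eta'-o(1). \tag{15}$$

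*Step 3: Honesty forces wide intervals.* Take $\mu=by$. Let $G$ contain those $i<M_1$ for which $\mathcal C(u_i)$ has no point at or above $\delta(u_i)+(1-\epsilon)by\,SE$. Since $u_i=u_{i+\tau}-t$, Lemma 4 shows that coverage under $Q_{\mathcal S,t}$ requires $\mathcal S\cap(G+\tau)=\emptyset$.

Remove the shift using (12), and average over $\mathcal S$ and $\tau$. With expectations under $P$,
$$1-\alpha\le E\Big[\mathcal L\prod_{c\in G+\tau}\frac{1-p_0}{1-p_0+p_0\mathcal L_c}\Big]+o(1)\le E\Big[\frac1{1+p_0p_1M'z_*F_\tau}\Big]+o(1).$$
By (14) and (15), $E|G|/M_1\le\alpha+o(1)$. The same argument with $\mu=-by$ applies to the lower limits. For some $i$, therefore, with probability at least $1-2\alpha-o(1)$,
$$\operatorname{length}\mathcal C(u_i)\ge2(1-\epsilon)by\,SE=\{(1-\epsilon)^2+o(1)\}(y+y')\,SE(u_i).$$
Since $\epsilon$ is arbitrary, Theorem 3 follows. ∎

Finally, suppose $n|\mathcal R|\asymp k$, so that $\kappa\le1/\sqrt2$. The $f_c$ are orthogonal, so by (11) the $M_1$ variables $\psi_{u_i}$ have pairwise correlations tending to zero uniformly. Slepian's inequality shows that the Gaussian sup-t critical value is at least $(1-o(1))y$, as stated in Section 4.2.
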